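\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks[2]
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Optimal Zeroth-Order Federated Optimization with Covariances Learned from Historical Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Minimax Optimal Covariances from Historical Trajectories}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order methods often bias their search directions towards the span of past steps, hoping that it contains the directions in which the objective is flat. We prove that this idea can remove the ambient dimension from the leading term of the query complexity, and we determine what it costs.
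Consider a stochastic convex objective on $\R^n$ whose $\epsilon$-minimizers lie within distance $\rho$ of an unknown $m$-dimensional affine subspace. We give a Gaussian smoothing method, with a covariance built from its own trajectory, that needs $\tilde{\mathcal O}(m(G_m^2D^2+nG^2\rho^2)/\epsilon^2)$ two-point queries. Here $D$ is the initial distance, $G$ is the Lipschitz constant, and $G_m\le G$ is its typical value on an $m$-dimensional subspace. The classical bound is $nG^2D^2/\epsilon^2$.
When $m$ is at most a small power of $n$ and of $D/\rho$, we show that both terms are optimal up to logarithms. We also show that history is necessary: every method that draws its directions in advance loses a factor of up to $n/m$.
The upper bound needs neither smoothness nor similarity between the clients.
\end{abstract}

\section{Introduction}
The problem studied in this paper is
\begin{equation}\label{eq:problem}
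\min_{x\in\R^n} f(x)=\frac1N\sum_{i=1}^N\E_{\xi\sim\mathcal D_i}[F(x;\xi)],
\end{equation}
in which $N$ clients hold arbitrary data distributions $\mathcal D_i$, the average $f$ is convex, and the loss $F$ is a black box. A \emph{two-point query} names points $x$ and $x'$. A uniformly drawn client then takes a fresh sample $\xi$ and reports $F(x;\xi)-F(x';\xi)$. If $F$ is $G$-Lipschitz and the initial point is within distance $D$ of a minimizer, the worst-case number of queries needed for accuracy $\epsilon$ has order $nG^2D^2/\epsilon^2$~\cite{duchi,shamir}. The factor $n$ is the main obstacle to using such methods on large models.

A common remedy is to sample more heavily in a subspace suggested by earlier iterations. The ZOFedHT algorithm of Cai et al.~\cite{cai} uses the covariance $(1-\alpha)I_n+\alpha QQ^\top$, where $Q$ spans recent changes of the solution. Its authors argue that $Q$ should consist of the \emph{insensitive} directions, along which $f$ varies slowly, and that trajectories reveal these directions. However, their convergence bound is smallest at $\alpha=0$, and they leave open whether a gain can be proved under structural assumptions. The other guarantees we know of depend on the quality of a supplied subspace, or concern the opposite geometry of few \emph{sensitive} directions (Section~\ref{sec:related}).

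We answer this question for convex objectives. Suppose that the $\epsilon$-minimizers lie within distance $\rho$ of some unknown $m$-dimensional affine subspace. We show that a covariance of the above form, learned from the trajectory, achieves the query complexity
\begin{equation}\label{eq:rate}
\tilde{\mathcal O}\left(\frac{m\,(G_m^2D^2+nG^2\rho^2)}{\epsilon^2}\right),\qquad G_m=\min\{G,\sqrt m\,G_1\},
\end{equation}
where $G_1\le G$ is the typical slope of $F$ in one fixed direction (Theorem~\ref{thm:upper}). The first term is what the problem would cost if the subspace were known. The second is the price of finding it, and it is of lower order whenever $\rho\to0$ with $\epsilon$. For small $m$, no algorithm can improve either term (Theorem~\ref{thm:lower}).

For example, let $G=\sqrt nG_1$, as happens with isotropic data, and let $\rho=D/n$. In units of $G_1^2D^2/\epsilon^2$, the classical bound is $n^2$. Every method whose directions ignore the history needs order $mn$ for small $\epsilon$. Our method needs $m^2$, up to logarithms.

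\paragraph{Notations}
$\|\cdot\|$ is the Euclidean norm, and $\|x\|_A^2=x^\top Ax$. We write $P_U$ for the orthogonal projection onto a subspace $U$, and $P^\perp=I_n-P$. An $\epsilon$-minimizer is a point with $f(x)\le f_*+\epsilon$, where $f_*=f(x_*)=\min f$. Expectations over $\xi$ refer to the mixture $\frac1N\sum_i\mathcal D_i$. The symbol $\tilde{\mathcal O}$ hides powers of the logarithm $\ell$ defined in~\eqref{eq:global}.

\section{Non-isotropic Gaussian smoothing}
\subsection{Preliminaries on Gaussian smoothing}
We distinguish the largest slope of a loss from its slope in a fixed direction.

\begin{definition}[Lipschitz constants]\label{def:lip}
Let $G/\sqrt n\le G_1\le G$. The loss is $(G,G_1)$-Lipschitz if every $F(\cdot;\xi)$ is $G$-Lipschitz and
\[
\E\exp\left(\frac{|F(x;\xi)-F(x';\xi)|^2}{G_1^2\|x-x'\|^2}\right)\le e\qquad\text{for all }x\ne x'.
\]
\end{definition}
The choice $G_1=G$ is always valid. A Lipschitz loss of a linear model, with sub-Gaussian features of norm $\mathcal O(\sqrt n)$, has $G_1=\mathcal O(1)$ and $G=\mathcal O(\sqrt n)$. By Jensen's inequality, $f$ is $G_1$-Lipschitz.

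Fix an accuracy $\epsilon\in(0,G_1D]$, a failure probability $\beta\in(0,1)$, and a number $M$ of queries per round. With a sufficiently large absolute constant $c_0$, set
\begin{equation}\label{eq:global}
\ell=\left\lceil c_0\ln\frac{2nMG_1D}{\epsilon\beta}\right\rceil,\quad J=m\ell,\quad \alpha=1-\frac{G_m^2}{G^2},\quad \mu=\frac{\epsilon}{\ell^3G_1\sqrt n}.
\end{equation}
For a matrix $Q$ with orthonormal columns, let $P=QQ^\top$ and
\[
C=(1-\alpha)I_n+\alpha P,\qquad f_{\mu,C}(x)=\E_{v\sim\mathcal N(0,C)}[f(x+\mu v)].
\]
The function $f_{\mu,C}$ is convex and $G_1$-Lipschitz, and $f\le f_{\mu,C}\le f+\epsilon/\ell^3$. Hence
\begin{equation}\label{eq:subgrad}
f(x)-f(x')\le\ip{\nabla f_{\mu,C}(x)}{x-x'}+\epsilon/\ell^3 .
\end{equation}
In one round at a point $x$, the server draws independent $v_1,\dots,v_M\sim\mathcal N(0,C)$, makes one query for each, and forms
\begin{equation}\label{eq:est}
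g=\frac1M\sum_{i=1}^M[s_i]\,C^{-1}v_i,\qquad s_i=\frac{F(x+\mu v_i;\xi_i)-F(x-\mu v_i;\xi_i)}{2\mu},
\end{equation}
where $[s]$ denotes $s$ clipped to $[-\ell^2G_m,\ell^2G_m]$.

\begin{lemma}[Estimation error]\label{lem:noise}
Let $F$ be $(G,G_1)$-Lipschitz and let $Q$ have at most $102J$ columns. Then $\zeta=g-\nabla f_{\mu,C}(x)$ satisfies, for all $w\in\R^n$,
\[
\E\exp\ip{w}{\zeta}\le\exp\left(\sigma^2\|w\|_{C^{-1}}^2+Me^{-2\ell}\right),\qquad\sigma^2=3\ell^4G_m^2/M .
\]
\end{lemma}
The error thus scales with $G_m$ inside the range of $Q$ and with $G$ outside it.

\subsection{Covariance Matrix Specification}
We express insensitivity through a single sublevel set.

\begin{definition}[Insensitive directions]\label{def:flat}
Let $1\le m\le n$ and $0\le\rho\le D$. The objective has $m$ insensitive directions with radius $\rho$ if every point of
\[
\mathcal S=\{x: f(x)\le f_*+\epsilon,\ \|x-x_*\|\le D\}
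\]
is within distance $\rho$ of one affine subspace of dimension $m$.
\end{definition}

\begin{lemma}[Sufficient conditions]\label{lem:suff}
Let $f$ be convex, let $\kappa>0$, and let $\mathcal B$ be the ball of radius $D$ around $x_*$.
\begin{enumerate}
\item[(a)] If $f(x)-f_*\ge\frac\kappa2\dist(x,\mathcal A)^2$ on $\mathcal B$ for an $m$-dimensional affine subspace $\mathcal A$, then one can take $\rho^2=\min\{D^2,2\epsilon/\kappa\}$.
\item[(b)] If $f$ is twice continuously differentiable and $\nabla^2f(x)$ has at most $m$ eigenvalues below $\kappa$ at each $x\in\mathcal B$, then one can take $\rho^2=\min\{D^2,2(m+2)^3\epsilon/\kappa\}$.
\end{enumerate}
\end{lemma}
In case (b), the flat eigenvectors may rotate from point to point.

It remains to choose $Q$. The slope along an insensitive direction may be only $\epsilon/D$, so an ordinary stochastic trajectory mostly records noise. We therefore amplify the trajectory. Starting near a center $y$, we repeatedly double the displacement from $y$ and resume stochastic descent. Intuitively, descent pulls the sensitive components back, while the insensitive ones keep doubling.

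There are two possible outcomes, and both are useful. If the displacement \emph{escapes} from a small ellipsoid, it is a new long chord of a sublevel set. A volume argument shows that this happens only $\mathcal O(m\log n)$ times. Otherwise the run \emph{settles}. The gradient estimates must then cancel one another under geometrically decreasing weights, and the same weights give a proximal step that is valid against a distant minimizer.

\section{The Proposed Method}
We call the method ZOFedTD, for zeroth-order federated optimization with trajectory doubling.

\subsection{Implementation}
The method runs in stages, each of which halves a bound $\delta$ on the optimality gap. A stage uses the parameters
\begin{equation}\label{eq:stage}
\begin{gathered}
\gamma=\frac{\delta}{\ell^2},\qquad\lambda=12\delta,\qquad r=\frac{24\rho\delta}{\epsilon}+\frac Dn,\qquad B=\left\lceil\frac{\ell^6V}{\gamma^2}\right\rceil,\qquad\eta=\frac1{\gamma B},\\
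V=\ell^6\left(G_1^2(D^2+r^2)+\frac{G_m^2D^2+nG^2r^2}{M}\right).
\end{gathered}
\end{equation}
Algorithm~\ref{alg:probe} is the doubling procedure. The matrix $A$ defines a proximal term. The preconditioner $H$ agrees with $A$ on the span of the history and has scale $r^2$ elsewhere. \emph{Appending} a vector to $Q$ means extending $Q$ to an orthonormal basis of the span of $Q$ and that vector. Each pass of the outer loop is called a \emph{block}.

\begin{algorithm}[t]
\footnotesize
\caption{\textsc{Probe}$(y,A,p_0)$}\label{alg:probe}
\begin{algorithmic}[1]
\State $P\gets QQ^\top$, \ $C\gets(1-\alpha)I_n+\alpha P$, \ $H\gets PAP+r^2P^\perp$
\For{$k\gets1,\dots,\ell$}
  \State $d_0\gets2p_{k-1}$
  \For{$t\gets0,\dots,B-1$}
    \State Obtain the estimate $g_t$ of \eqref{eq:est} at $y+d_t$ \Comment{one round}
    \State Solve $d_{t+1}=d_t-\eta H(g_t+\lambda A^{-1}d_{t+1})$ for $d_{t+1}$
  \EndFor
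  \State $p_k\gets d_B$, \ $\bar p_k\gets\frac1B\sum_{t=1}^Bd_t$
  \State \textbf{if} $\|p_k\|_{H^{-1}}>1$ \textbf{then} append $\Delta=p_k$ to $Q$ and \Return (escaped, $\Delta$)
\EndFor
\State Append $\Delta=(1-2^{-\ell})^{-1}\sum_{k=1}^\ell2^{-k}\bar p_k$ to $Q$ and \Return (settled, $\Delta$)
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\footnotesize
\caption{ZOFedTD}\label{alg:main}
\begin{algorithmic}[1]
\State $y\gets x_0$, \ $\delta\gets G_1D$
\While{$\delta>\epsilon$}
  \State Set the parameters \eqref{eq:stage}, let $Q$ be empty, and let $\Gamma\gets0\in\R^{n\times n}$
  \Repeat \Comment{exploration}
    \State $A\gets D^2(I_n/J+e^\Gamma/\Tr[e^\Gamma])$; draw a uniform unit vector $u\in\R^n$
    \State Call \textsc{Probe}$(y,A,r(I_n-QQ^\top)u)$
    \State \textbf{if} it settled \textbf{then} $q\gets A^{-1}\Delta$, \ $\Gamma\gets\Gamma+(D^2/J)\,qq^\top$
  \Until{$J$ calls of this loop have settled}
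  \Repeat \Comment{exploitation}
    \State Call \textsc{Probe}$(y,D^2I_n/J,0)$
    \State \textbf{if} it settled \textbf{then} $y\gets y+\Delta$
  \Until{$100J$ calls of this loop have settled}
  \State $\delta\gets\delta/2$
\EndWhile
\State \Return $y$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} has two phases per stage. Exploration keeps $y$ fixed and starts from random displacements. It makes the part of $x_*-y$ outside the range of $Q$ small, so that the larger estimation error there is harmless. Exploitation then takes proximal steps. If a stage is about to exceed $102J$ calls, the algorithm stops and returns $y$. We show that this is unlikely.

By induction, the range of $\Gamma$ lies in that of $Q$. Indeed, this property makes $A$ commute with $P$ and act as a scalar on the range of $P^\perp$, so $q=A^{-1}\Delta$ lies in the range of the updated $Q$.

\subsection{Complexity}
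The matrices $A$, $C$ and $H$ are multiples of the identity plus terms of rank at most $102J$. The server therefore needs $\tilde{\mathcal O}(nm)$ memory and $\tilde{\mathcal O}(nm)$ operations per query, plus one eigendecomposition of size $\mathcal O(J)$ per call. A sampled client receives two points, returns one number, and keeps no state.

The reply can be reduced to one bit, by sending a random element of $\{\pm\ell^2G_m\}$ with mean $[s]$. The proof of Lemma~\ref{lem:noise} is unchanged.

\subsection{Convergence Properties}
Our conditions on problem~\eqref{eq:problem} are the following.
\begin{assumption}\label{as:convex}
The objective $f$ is convex and has a minimizer $x_*$ with $\|x_0-x_*\|\le D$.
\end{assumption}
\begin{assumption}\label{as:lip}
The loss $F$ is $(G,G_1)$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:flat}
The objective has $m$ insensitive directions with radius $\rho$.
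\end{assumption}
The algorithm is given the numbers $D,G,G_1,m,\rho$, and nothing else about the subspace. The individual losses may be nonconvex and nonsmooth.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:convex}--\ref{as:flat}, ZOFedTD returns an $\epsilon$-minimizer with probability at least $1-\beta$. Its number of rounds is at most
\begin{equation}\label{eq:rounds}
R=\mathcal O\left(\frac{\ell^{19}m}{\epsilon^2}\left(G_1^2D^2+\frac{G_m^2D^2+nG^2\rho^2}{M}\right)\right).
\end{equation}
In particular, for $M=1$ its number of queries is bounded by~\eqref{eq:rate}.
\end{theorem}
The proof is in Appendix~\ref{app:upper}. We have not tried to optimize the power of $\ell$. Substituting Lemma~\ref{lem:suff} and solving for $\epsilon$ gives the following rate.

\begin{corollary}
Let Assumptions~\ref{as:convex} and~\ref{as:lip} and condition (a) of Lemma~\ref{lem:suff} hold. With $T$ queries and probability at least $1-\beta$, one obtains
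\[
f(y)-f_*=\tilde{\mathcal O}\left(G_mD\sqrt{\frac mT}+\frac{mnG^2}{\kappa T}\right).
\]
Under condition (b), the same holds with $m^4$ in place of $m$ in the second term.
\end{corollary}
The classical leading term $GD\sqrt{n/T}$ is thus replaced by $G_mD\sqrt{m/T}$.

\section{Lower Bounds}
Call an algorithm \emph{history-free} if it draws unit vectors $e_1,\dots,e_T$ before its first query, from any joint law, and its $t$-th query has $x_t-x_t'$ parallel to $e_t$. The query locations and the output may depend on all previous answers. This covers isotropic smoothing and every fixed covariance, combined with any update rule.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\ell_0=\ln(nG_1D/\epsilon)$ and suppose that
\begin{equation}\label{eq:regime}
m\ge2,\qquad m^4\ell_0\le cn,\qquad 10\epsilon/G_1\le\rho\le cD/m^2 .
\end{equation}
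Let a randomized algorithm make at most $T$ two-point queries, and return an $\epsilon$-minimizer with probability at least $1/2$ on every instance satisfying Assumptions~\ref{as:convex}--\ref{as:flat}. Then
\[
T\ge\frac{cm}{\epsilon^2}\left(\frac{G_m^2D^2}{\ell_0}+nG^2\rho^2\right).
\]
If the algorithm is history-free, then also $T\ge c\,mG^2D^2/\epsilon^2$.
\end{theorem}
The proof is in Appendix~\ref{app:lower}. The hard instances have identical clients and convex losses. The lower limit on $\rho$ is harmless, since $\mathcal S$ always contains a ball of radius $\epsilon/G_1$.

In the regime~\eqref{eq:regime}, the bound~\eqref{eq:rate} is therefore the minimax complexity up to logarithms. When its first term dominates, every history-free method is slower by a factor $G^2/G_m^2$, again up to logarithms. This factor equals $n/m$ when $G=\sqrt nG_1$. When $G_m=G$, our method has $\alpha=0$, and the history is used only for preconditioning.

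\section{Related Work}\label{sec:related}
The classical analyses of two-point methods are~\cite{duchi,nesterov,shamir}. Identity-plus-subspace sampling appears in guided and self-guided evolution strategies~\cite{ges,sges}. Cai et al.~\cite{cai} carried it to federated learning and related it to insensitive directions, which is the starting point of this paper. The rates of Cheng et al.~\cite{cheng} and Ryabchenko et al.~\cite{hints} improve with the alignment between the gradient and a given hint. Sholokhov and Rogozin~\cite{poem} reduce the dimension factor for stochastic convex problems when a subspace containing all subgradients is supplied. Here the subspace is learned within the query budget, and the subgradients may span $\R^n$.

Another line of work replaces $n$ by a trace of the Hessian~\cite{akiyama,yue}. This helps when few directions are curved, whereas we treat objectives for which few directions are flat. Marsden et al.~\cite{marsden} study direction-wise noise bounds for first-order oracles.

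Several ingredients are borrowed. Extrapolating and then descending is the ravine step of Gelfand and Tsetlin~\cite{gelfand}. Alternating between progress and a change of metric resembles the rescaled perceptron~\cite{dunagan}. Lemma~\ref{lem:volume} is a volume argument of the kind used for greedy reduced bases~\cite{devore}, and the update of $\Gamma$ is the matrix multiplicative weights rule~\cite{arora}. Lemma~\ref{lem:last} is the last-iterate technique of Zamani and Glineur~\cite{zamani} and Liu and Zhou~\cite{liuzhou}.

Our lower bound uses a chain of hidden directions~\cite{ny}, together with a wall in the spirit of~\cite{bubeck}. It bounds information by a log-Sobolev inequality, as in~\cite{aras}. Rajaraman and Han~\cite{rajaraman} also use Fisher information to quantify the cost of learning hidden geometry, for one-point feedback.

\section{Conclusion}
For convex objectives with few insensitive directions, a smoothing covariance learned from the trajectory attains the minimax query complexity up to logarithms, and in general no history-free sampling rule does. The guarantee is for ZOFedTD. It shares the covariance model of ZOFedHT, but adds doubling and preconditioning and takes no local steps. We make no claim about ZOFedHT itself or about practical speed. Nonconvex objectives, the optimal number of rounds, and the complexity outside~\eqref{eq:regime} remain open.

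\appendix
\section{Proof of Lemma~\ref{lem:noise}}
Consider one query, and let $\bar G=\ell^2G_m$ and $p=2\ell$. Write $v=\sqrt{1-\alpha}\,v'+v''$, with independent $v'\sim\mathcal N(0,I_n)$ and $v''\sim\mathcal N(0,\alpha P)$. Let $\bar s=\E[s\mid\xi,v'']$.

As a function of $v'$, the quotient $s$ is Lipschitz with constant $\sqrt{1-\alpha}\,G=G_m$. Gaussian concentration gives $\|s-\bar s\|_{L^p}=\mathcal O(\sqrt p\,G_m)$. By the symmetry of $v'$,
\[
\bar s=\E_{v'}\frac{F(x'+\mu v'';\xi)-F(x'-\mu v'';\xi)}{2\mu},\qquad x'=x+\mu\sqrt{1-\alpha}\,v'.
\]
This vanishes if $\alpha=0$. Otherwise $G_m=\sqrt mG_1$, and Definition~\ref{def:lip} with Jensen's inequality gives $\|\bar s\|_{L^p}=\mathcal O(\sqrt p\,G_1\sqrt{J+p})=\mathcal O(\ell G_m)$. Since $c_0$ is large, $\|s\|_{L^p}\le\bar G/e$. Hence
\[
\E(s-[s])^2\le\E|s|^p/\bar G^{p-2}\le\bar G^2e^{-2\ell}.
\]

Gaussian integration by parts gives $\E[sC^{-1}v]=\nabla f_{\mu,C}(x)$. The variable $Z=\ip{w}{C^{-1}v}$ is centered Gaussian with variance $\|w\|^2_{C^{-1}}$. So the bias caused by clipping is at most
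\[
|\E[(s-[s])Z]|\le\bar Ge^{-\ell}\|w\|_{C^{-1}}\le\bar G^2\|w\|_{C^{-1}}^2/M+Me^{-2\ell}.
\]
For $X=[s]Z$ and an independent copy $X'$,
\[
\E e^{X-\E X}\le\E\cosh(X-X')\le\E\cosh(2X)\le\E\cosh(2\bar GZ)=e^{2\bar G^2\|w\|_{C^{-1}}^2}.
\]
Apply this with $w/M$ to each of the $M$ independent queries, and add the bias. \qed

\section{Proof of Lemma~\ref{lem:suff}}
The value $\rho=D$ is always valid, and (a) is immediate. For (b), we may assume $m<n$. Choose an $(m+1)$-dimensional simplex of maximal volume in the compact convex set $\mathcal S$, and let $h$ be its smallest height. By maximality, every point of $\mathcal S$ is within distance $h$ of the affine hull of the corresponding facet.

The reciprocal of the inradius $b$ of a simplex is the sum of the reciprocals of its heights, so $b\ge h/(m+2)$. By the Courant--Fischer theorem, the restriction of $f$ to the simplex has Laplacian at least $\kappa$. Its mean over the inscribed sphere therefore exceeds its value at the center by at least $\kappa b^2/(2(m+1))$. This excess is at most $\epsilon$, so $h^2\le2(m+2)^3\epsilon/\kappa$. \qed

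\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
There are at most $\ell$ stages, each with at most $102J$ calls of at most $\ell B$ rounds. Moreover $B\le2\ell^{10}V/\delta^2$ and $r/\delta\le(24\rho+D/n)/\epsilon$. Together with $\rho\le D$ and $G^2\le nG_1^2$, this proves~\eqref{eq:rounds}.

Let $R$ denote the bound in~\eqref{eq:rounds}. Since $c_0$ is large, $\ell$ exceeds every absolute constant needed below, and
\begin{equation}\label{eq:large}
RMJ\le e^{\ell/4},\qquad m\log_2(4n)\le J/100,\qquad4\max\{\sqrt J,n\}\le2^\ell-1 .
\end{equation}
From~\eqref{eq:stage} we also have
\begin{equation}\label{eq:small}
V\le B\gamma^2/\ell^6,\qquad\eta V+\epsilon/\ell^3\le2\gamma/\ell .
\end{equation}

Within a call, write $\ip{a}{b}_*=a^\top H^{-1}b$, with norm $\|\cdot\|_*$, and let $\zeta_t$ be the error of $g_t$. Every call has $\|p_0\|_*\le1$ and $D^2I_n/J\preceq A\preceq2D^2I_n$. The \emph{centers} are the values that $y$ has taken so far in the current stage. Define
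\[
\theta(z)=\frac{\|P^\perp z\|}{r\sqrt n},\qquad\mathcal Z=\operatorname{conv}\big(\{x_*\}\cup\{\text{centers}\}\big)-y .
\]
Differences of centers lie in the range of $Q$. Hence $\theta$ is affine on $\mathcal Z$, and its maximum there is $\theta_*=\theta(x_*-y)$. For the same reason, $\theta_*$ never increases during a stage. A call is \emph{regular} if $f(y)\le f_*+2\delta$ and all centers are within distance $2D$ of $x_*$.

We begin with a deterministic bound on last iterates.

\begin{lemma}\label{lem:last}
Let $\psi$ be convex, let $|\cdot|$ be a norm, let $h>0$, and let $w,d_0,\dots,d_K$ be points. For $0\le t<K$, put $a_t=1/(K-t)$. Define $z_0=w$ and $a_tz_t=a_{t-1}z_{t-1}+(a_t-a_{t-1})d_t$. Suppose that
\[
\psi(d_{t+1})-\psi(z_t)\le\frac{|d_t-z_t|^2-|d_{t+1}-z_t|^2}{2h}+b_t\qquad(0\le t<K).
\]
Then
\[
\psi(d_K)-\psi(w)\le\frac{|d_0-w|^2}{hK}+\sum_{t<K}\Big(a_tb_t-\frac{a_t^2}{2h}|d_t-z_t|^2\Big).
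\]
\end{lemma}

The next lemma collects all the probabilistic statements that we need.

\begin{lemma}\label{lem:event}
With probability at least $1-\beta$, (a)--(c) hold in every block and (d) holds in every stage.
\begin{enumerate}
\item[(a)] $\|\zeta_t\|_H^2\le V/2$ for all $t$.
\item[(b)] For all $t'\le B$, we have $\sum_{t<t'}\ip{\zeta_t}{w_t}\le a\sum_{t<t'}\|w_t\|_*^2+V/a$ in the two cases $(w_t,a)=(-d_t,\gamma/\ell^3)$ and $(w_t,a)=(a_t(z_t-d_t),1/(2\eta))$. Here $a_t,z_t$ are those of Lemma~\ref{lem:last} with $K=B$ and $w=0$.
\item[(c)] If the call is regular, then $\frac1B\sum_{t<B}\ip{\zeta_t}{z}\le\gamma(1+\theta(z))/\ell^3$ for all $z\in\mathcal Z$.
\item[(d)] At least $J/20$ of the first $J$ calls have $\ip{p_0}{x_*-y}_*\ge\theta_*/2$.
\end{enumerate}
\end{lemma}

From now on we work on this event. The two outcomes of a call have the following properties.

\begin{lemma}\label{lem:call}
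If a regular call escapes, then
\begin{equation}\label{eq:escape}
f(y+\Delta)\le f_*+3\delta,\qquad\|\Delta\|\le D,\qquad\|P^\perp\Delta\|\ge r/\sqrt2 .
\end{equation}
If it settles, then every $z\in\mathcal Z$ with $\ip{p_0}{z}_*\ge0$ satisfies
\begin{equation}\label{eq:settle}
f(y+\Delta)-f(y+z)+\lambda\ip{A^{-1}\Delta}{\Delta-z}\le\gamma\left(4+\frac{\theta(z)}{\ell^3}-\ip{p_0}{z}_*\right).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:volume}
At most $J/100$ regular calls of a stage escape.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:upper}]
We show by induction that each stage begins with $f(y)\le f_*+\delta$ and that all calls are regular. Initially $f(x_0)\le f_*+G_1D$.

\emph{Exploration.} The center is fixed, so all calls of this phase are regular. For a settled call, \eqref{eq:settle} with $z=0$ gives $q^\top Aq\le(\delta+4\gamma)/\lambda\le1$. Thus the increment $E=(D^2/J)qq^\top$ satisfies $E\preceq I_n$ and $\Tr[e^\Gamma E]\le\Tr[e^\Gamma]/J$. By the Golden--Thompson inequality and $e^E\preceq I_n+2E$,
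\[
\Tr[e^{\Gamma+E}]\le\Tr[e^\Gamma e^E]\le(1+2/J)\Tr[e^\Gamma].
\]
At the end of the phase, the largest eigenvalue of $\Gamma$ is therefore at most $\ln n+2\le\ell$. With $z_*=x_*-y$, summing over the settled calls gives
\[
\sum\ip{q}{z_*}^2=(J/D^2)\,z_*^\top\Gamma z_*\le4J\ell .
\]
By Lemma~\ref{lem:event}(d) and Lemma~\ref{lem:volume}, at least $J/25$ settled calls have $\ip{p_0}{z_*}_*\ge\theta_*/2$. One of them has $\ip{q}{z_*}\le10\sqrt\ell$. For that call, the left side of~\eqref{eq:settle} at $z=z_*$ is at least $-10\lambda\sqrt\ell$. Hence
\[
\theta_*(1/2-\ell^{-3})\le4+120\ell^{5/2}.
\]
It follows that $\theta_*\le\ell^3$ for the rest of the stage.

\emph{Exploitation.} Let $y_0,y_1,\dots$ be the centers, and let $h=D^2/(\lambda J)$. As long as the calls are regular, \eqref{eq:settle} with $p_0=0$ gives
\begin{equation}\label{eq:outer}
f(y_{j+1})-f(x)\le\frac{\|y_j-x\|^2-\|y_{j+1}-x\|^2}{2h}+5\gamma
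\end{equation}
for all $x\in\operatorname{conv}\{x_*,y_0,\dots,y_j\}$.

Taking $x=x_*$ shows that each step increases $\|y-x_*\|^2$ by at most $10\gamma h\le D^2/(\ell^2J)$. There are at most $100J\ell$ steps over all stages, so $\|y-x_*\|\le2D$ is preserved. Next, Lemma~\ref{lem:last} applied to~\eqref{eq:outer} gives, for $w\in\{y_0,x_*\}$ and $1\le j\le100J$,
\[
f(y_j)-f(w)\le\frac{12\delta J\|y_0-w\|^2}{jD^2}+\frac{5\delta}{\ell},
\]
where we used $1+\ln j\le\ell$. With $w=y_0$, we obtain $f(y_j)\le f_*+2\delta$, so the next call is regular.

By Lemma~\ref{lem:volume}, the stage finishes within $102J$ calls. With $w=x_*$ and $j=100J$, its final gap is at most $0.48\delta+5\delta/\ell\le\delta/2$. This completes the induction, and the algorithm ends with $f(y)-f_*\le\delta\le\epsilon$. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem:last}}
Multiply the $t$-th hypothesis by $a_t$ and sum. By convexity,
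\[
a_t\psi(z_t)\le a_0\psi(w)+\sum_{i=1}^t(a_i-a_{i-1})\psi(d_i).
\]
Since $Ka_0=1$ and $(K-i)(a_i-a_{i-1})=a_{i-1}$, the sum of the left sides is at least $\psi(d_K)-\psi(w)$.

On the right, $a_t(d_t-z_t)=a_{t-1}(d_t-z_{t-1})$ gives, for $t\ge1$,
\[
a_t|d_t-z_t|^2-a_{t-1}|d_t-z_{t-1}|^2=-a_t^2|d_t-z_t|^2 .
\]
Finally, drop the term $-|d_K-z_{K-1}|^2$, and use $a_0\le2a_0-a_0^2$ in the term $a_0|d_0-w|^2$. \qed

\section{Proof of Lemma~\ref{lem:event}}
Condition on the history at the start of a block, and let $\chi=\Tr[HC^{-1}]$. Then $\chi\le103D^2+nr^2G^2/G_m^2$, so $16\ell\sigma^2\chi\le V$. Also $\|w\|_{C^{-1}}^2\le\chi\|w\|_*^2$ for all $w$, and $BMe^{-2\ell}\le1$ by~\eqref{eq:large}.

(a) With an independent $Z\sim\mathcal N(0,I_n)$, Lemma~\ref{lem:noise} and Jensen's inequality give
\[
\E\exp\frac{\|\zeta_t\|_H^2}{8\sigma^2\chi}=\E\exp\frac{\ip{H^{1/2}Z}{\zeta_t}}{2\sigma\sqrt\chi}\le e\,\E\exp\frac{\|H^{1/2}Z\|_{C^{-1}}^2}{4\chi}\le e\sqrt2 .
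\]
So (a) fails in a given round with probability at most $4e^{-\ell}$.

(b) Let each $w_t$ be determined before $\zeta_t$ is drawn, and fix $\omega>0$. By Lemma~\ref{lem:noise} and the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{1-\ell}$,
\begin{equation}\label{eq:ville}
\sum_{t<t'}\ip{\zeta_t}{w_t}\le\omega\sigma^2\sum_{t<t'}\|w_t\|_{C^{-1}}^2+\ell/\omega\qquad\text{for all }t'\le B.
\end{equation}
Both sequences in (b) are of this kind. Take $\omega=a/(\sigma^2\chi)$.

(c) Let $z$ be one of the at most $100J+2$ points that generate $\mathcal Z$. Regularity gives $\|z\|\le4D$, so $\|z\|_{C^{-1}}^2\le16D^2+\theta(z)^2nr^2G^2/G_m^2$. Choosing the best $\omega$ in~\eqref{eq:ville} for $w_t=z$ yields
\[
\sum_{t<B}\ip{\zeta_t}{z}\le2\sigma\|z\|_{C^{-1}}\sqrt{B\ell}\le\sqrt{BV}\,(1+\theta(z)).
\]
The two ends of this inequality are affine on $\mathcal Z$, so it extends to all of $\mathcal Z$. Now use~\eqref{eq:small}.

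(d) The first $J$ calls belong to the exploration phase. For such a call, the condition reads $\ip{u}{P^\perp z_*}\ge\|P^\perp z_*\|/(2\sqrt n)$, where $z_*=x_*-y$. A coordinate of $u$ has second moment $1/n$ and fourth moment at most $3/n^2$. By the Paley--Zygmund inequality and symmetry, the condition has conditional probability at least $3/32$. By the Azuma--Hoeffding inequality, (d) fails in a given stage with probability at most $e^{-J/400}$.

The total failure probability is $\mathcal O(RJe^{-\ell}+\ell e^{-\ell/400})$, which is at most $\beta$ for large $c_0$. \qed

\section{Proof of Lemma~\ref{lem:call}}
\emph{One round.} Fix any $z$, and put $d'=d_{t+1}-d_t$. By~\eqref{eq:subgrad} and the Lipschitz property of $f$,
\[
\begin{split}
f(y+d_{t+1})-f(y+z)\le{}&\ip{g_t}{d_{t+1}-z}+\ip{\zeta_t}{z-d_t}\\&+G_1\|d'\|-\ip{g_t}{d'}+\epsilon/\ell^3 .
\end{split}
\]
The update rule gives
\[
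\ip{g_t+\lambda A^{-1}d_{t+1}}{d_{t+1}-z}=\frac{\|d_t-z\|_*^2-\|d_{t+1}-z\|_*^2-\|d'\|_*^2}{2\eta}.
\]
Since $H\preceq(2D^2+r^2)I_n$, Lemma~\ref{lem:event}(a) gives
\[
G_1\|d'\|-\ip{g_t}{d'}\le\left(2G_1\sqrt{2D^2+r^2}+\|\zeta_t\|_H\right)\|d'\|_*\le\frac{\|d'\|_*^2}{2\eta}+\eta V .
\]
Define the convex function $\Psi_z(d)=f(y+d)-f(y+z)+\lambda\ip{A^{-1}d}{d-z}$. The three displays and~\eqref{eq:small} yield
\begin{equation}\label{eq:step}
\Psi_z(d_{t+1})\le\frac{\|d_t-z\|_*^2-\|d_{t+1}-z\|_*^2}{2\eta}+\ip{\zeta_t}{z-d_t}+\frac{2\gamma}\ell .
\end{equation}
Every block starts with $\|d_0\|_*\le2$.

\emph{The call escapes.} Let $\psi(d)=f(y+d)+\frac\lambda2\|d\|_{A^{-1}}^2$. Then $\psi(d)-\psi(z)\le\Psi_z(d)$. Apply Lemma~\ref{lem:last} to the last block, with $w=0$, $h=\eta$ and the norm $\|\cdot\|_*$. Using the second case of Lemma~\ref{lem:event}(b), we obtain
\[
\psi(\Delta)-\psi(0)\le4\gamma+(1+\ln B)\frac{2\gamma}\ell+2\eta V\le7\gamma\le\delta .
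\]
Thus $f(y+\Delta)-f_*+6\delta\|\Delta\|_{A^{-1}}^2\le3\delta$. This gives the first bound in~\eqref{eq:escape}. It also gives $\|\Delta\|_{A^{-1}}^2\le1/2$, and hence the second bound. Since $A$ commutes with $P$, the third follows from
\[
1<\|\Delta\|_*^2=\|P\Delta\|_{A^{-1}}^2+\|P^\perp\Delta\|^2/r^2\le1/2+\|P^\perp\Delta\|^2/r^2 .
\]

\emph{The call settles.} In any block, let $X=\max_t\|d_t\|_*^2$. By the first case of Lemma~\ref{lem:event}(b) and~\eqref{eq:small}, all partial sums of $-\ip{\zeta_t}{d_t}$ are at most $B\gamma(X+1)/\ell^3$. Summing~\eqref{eq:step} with $z=0$ and using $\Psi_0\ge-2\delta$ gives
\[
X\le4+4\ell^2+4/\ell+2(X+1)/\ell^3 .
\]
Hence $X+1\le5\ell^2$, and so $-\frac1B\sum_t\ip{\zeta_t}{d_t}\le5\gamma/\ell$.

Now let $z\in\mathcal Z$, and average~\eqref{eq:step} over block $k$. Jensen's inequality and Lemma~\ref{lem:event}(c) give
\[
\begin{split}
\Psi_z(\bar p_k)&\le\frac\gamma2\left(\|2p_{k-1}-z\|_*^2-\|p_k-z\|_*^2\right)+\gamma+\gamma\theta(z)/\ell^3\\
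&\le\gamma\left(3+\theta(z)/\ell^3+\ip{p_k-2p_{k-1}}{z}_*\right).
\end{split}
\]
Average these inequalities with weights $2^{-k}/(1-2^{-\ell})$. By convexity, the left side is at least $\Psi_z(\Delta)$. On the right, the doubling makes the sum telescope:
\[
\sum_{k=1}^\ell2^{-k}(p_k-2p_{k-1})=2^{-\ell}p_\ell-p_0 .
\]
We have $\|p_\ell\|_*\le1$, and $\|z\|_*\le4\max\{\sqrt J,n\}\le2^\ell-1$ by~\eqref{eq:large}. So the term with $p_\ell$ contributes at most $\gamma$. Since $\ip{p_0}{z}_*\ge0$, the term with $p_0$ contributes at most $-\gamma\ip{p_0}{z}_*$. This proves~\eqref{eq:settle}. \qed

\section{Proof of Lemma~\ref{lem:volume}}
Let $U$ be the linear subspace parallel to the affine subspace in Definition~\ref{def:flat}. For an escaping regular call, both $y$ and $y+\Delta$ have gap at most $3\delta$ and lie within $3D$ of $x_*$. Shrinking them towards $x_*$ by the factor $\epsilon/(3\delta)\le1/3$ puts both in $\mathcal S$. Hence
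\[
\|P_U^\perp\Delta\|\le6\rho\delta/\epsilon\le r/4 .
\]
Let $\Lambda=(nr)^{-1}P_U+4r^{-1}P_U^\perp$. Since $\|\Delta\|\le D\le nr$, we have $\|\Lambda\Delta\|\le\sqrt2$.

Suppose that $k$ regular calls escape. By~\eqref{eq:escape}, each returned vector is at distance at least $r/\sqrt2$ from the span of the earlier ones. They therefore span a parallelepiped of $k$-dimensional volume at least $(r/\sqrt2)^k$. The map $\Lambda$ multiplies this volume by at least the product of its $k$ smallest singular values, which is at least $(4/r)^k(4n)^{-m}$. By Hadamard's inequality, the image has volume at most $2^{k/2}$. Thus $2^k\le(4n)^m$, and~\eqref{eq:large} finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Take $x_0=0$. We first state a bound on how fast a hidden direction can be learned.

\begin{lemma}\label{lem:info}
Let $u$ be uniform on the unit sphere of $\R^d$, where $d\ge2$. A procedure with independent randomness observes $Y_t=\psi_t(u)+\varsigma Z_t$ for $t\le T$, with independent $Z_t\sim\mathcal N(0,1)$. Each $\psi_t$ is determined by that randomness and the earlier observations, and is $a_t$-Lipschitz on the sphere, with $a_t$ uniformly bounded. If the procedure outputs a set $\mathcal E$ of uniform measure at most $e^{-k}$, where $k>0$, then
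\[
\Pr(u\in\mathcal E)\le\frac1k\left(\ln2+\frac{\sum_t\E[a_t^2]}{2(d-1)\varsigma^2}\right).
\]
\end{lemma}

Next we construct a function that reveals its insensitive directions one at a time. Let $u_1,\dots,u_m$ be orthonormal, and let $\Pi_j$ project onto $\{u_1,\dots,u_j\}^\perp$. Put $\nu=1/(10m)$ and
\[
\mathcal K_j=\{g:\|g\|\le1,\ \ip{u_i}{g}\le\nu/m\text{ for all }i\le j\}.
\]
With $\pi$ ranging over the probability vectors in $\R^j$, define
\begin{align*}
\phi_j(x)&=\max_{g\in\mathcal K_j}\Big\{\ip gx-\tfrac12\|g\|^2\Big\},\\
h_j(x)&=\max_\pi\Big\{\sum_{i\le j}\pi_i\big(6-i/m-\nu\ip{u_i}{x}\big)-\frac{\|\pi\|^2}{4m}\Big\},\\
\Phi_j(x)&=\max_{0\le\omega\le1}\big\{(1-\omega)\phi_j(x)+\omega h_j(x)-\omega^2/2\big\}.
\end{align*}
Each $\Phi_j$ is convex, differentiable and $1$-Lipschitz, and it depends only on $u_1,\dots,u_j$.

\begin{lemma}\label{lem:chain}
These functions have the following properties.
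\begin{enumerate}
\item[(a)] $\Phi_m$ has a minimizer of norm at most $35m^2$, and $\min\Phi_m\le3$. If $\Phi_m(x)\le4$, then $\|\Pi_mx\|\le5$.
\item[(b)] If $|\ip{u_j}{x}|\le\nu\|\Pi_{j-1}x\|$, and $|\ip{u_i}{x}|\le(\nu/m)\|\Pi_jx\|$ for all $i>j$, then $\Phi_m(x)=\Phi_j(x)>4$.
\item[(c)] Fix $u_1,\dots,u_{j-1}$ and $x\ne x'$, and let $E=\Pi_{j-1}\operatorname{span}\{x,x'\}$. On the set of $u_j$ with $\|P_Eu_j\|\le\nu$, the quotient $(\Phi_j(x)-\Phi_j(x'))/\|x-x'\|$ is $41\nu$-Lipschitz in $u_j$.
\end{enumerate}
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:lower}]
We may assume $T\le e^{3\ell_0}$, since otherwise the claims hold. All instances have the form $F(x;\xi)=f(x)+\ip\xi x$, with $f$ convex and $(G_1/2)$-Lipschitz. The vector $\xi$ is $\mathcal N(0,\varsigma^2I)$ on a $d$-dimensional subspace, conditioned on $\|\xi\|\le G/2$, where
\[
\varsigma=c_1\min\{G_1,\,G/\sqrt{d+\ell_0}\}.
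\]
For a small absolute constant $c_1$, Assumption~\ref{as:lip} holds, and the conditioning removes mass at most $e^{-3\ell_0}/100$. We may therefore analyze unconditioned noise, at a cost of $0.01$ in success probability. Note that $d\varsigma^2=\Omega(G_m^2/\ell_0)$ for $d=m$, and $d\varsigma^2=\Omega(G^2)$ for $d=n$. It suffices to prove each term of the bound separately.

\emph{The first term.} Fix an $m$-dimensional subspace $U$ and a uniform unit vector $u\in U$. For a large absolute constant $K$, let $a=K\epsilon/D$ and
\[
f(x)=a\sqrt{D^2+\|P_Ux-Du\|^2}+\tfrac14G_1\|P_U^\perp x\| .
\]
By~\eqref{eq:regime}, $a\le G_1/4$. The minimizer is $Du$. Every $\epsilon$-minimizer has $\|P_U^\perp x\|\le\rho$ and $\|P_Ux/D-u\|^2\le3/K$. So the assumptions hold, and a correct output locates $u$ in a cap of measure at most $e^{-10(m-1)}$.

The gradient of the first summand lies in $U$ and is $a$-Lipschitz in $u$. Hence $f(x)-f(x')$ is $a\|P_U(x-x')\|$-Lipschitz in $u$. Rescale each answer so that its noise has variance $\varsigma^2$. Answers with zero noise do not depend on $u$ and can be ignored. By Lemma~\ref{lem:info}, success probability $0.49$ requires
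\begin{equation}\label{eq:need}
\sum_t\E[a_t^2]\ge2m^2\varsigma^2 .
\end{equation}
With the noise supported on $U$, we have $a_t=a$. Thus $T=\Omega(mG_m^2D^2/(\ell_0\epsilon^2))$.

\emph{History-free algorithms.} Use the same function, with noise on all of $\R^n$. Then $a_t=a\|P_Ue_t\|$. Let $U$ be spanned by eigenvectors of $\sum_t\E[e_te_t^\top]$ for its $m$ smallest eigenvalues. Then $\sum_t\E[a_t^2]\le a^2Tm/n$, and~\eqref{eq:need} gives $T=\Omega(mG^2D^2/\epsilon^2)$.

\emph{The second term.} Let $u_1,\dots,u_m$ be a uniform orthonormal frame, and let $f(x)=\epsilon\Phi_m(5x/\rho)$, with noise on all of $\R^n$. The assumptions hold by Lemma~\ref{lem:chain}(a) and~\eqref{eq:regime}. Regard the output $\hat x$ as a further query $(\hat x,\hat x)$, repeated forever.

We simulate the oracle using a \emph{level} $j$, initially $1$. On a query $(x,x')$, we increase $j$ for as long as $j\le m$ and $\|P_Eu_j\|>\nu$, where $E=\Pi_{j-1}\operatorname{span}\{x,x'\}$. If $j>m$, the simulation ends. Otherwise we answer with $\Phi_j$ in place of $\Phi_m$.

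At level $j$, the simulation has used only $u_1,\dots,u_j$. So each later $u_i$ is conditionally uniform on the unit sphere of their orthogonal complement. A coordinate of a uniform unit vector in $\R^d$ exceeds $b$ in absolute value with probability at most $2e^{-db^2/2}$. By~\eqref{eq:regime} and a union bound, with probability at least $0.99$, Lemma~\ref{lem:chain}(b) applies at both points of every answered query among the first $T+1$. In that case the simulated answers are the true ones, and the algorithm fails unless the level passes $m$.

Let $T_0=\lfloor c_2nG^2\rho^2/\epsilon^2\rfloor$, for a small absolute constant $c_2$. Condition on the history at the moment when level $j$ is entered. Then $u_j$ is uniform on the unit sphere of a space of dimension $n-j+1\ge n/2+1$. By Lemma~\ref{lem:chain}(c), the mean of a rescaled answer is $(205\nu\epsilon/\rho)$-Lipschitz on $\{u_j:\|P_Eu_j\|\le\nu\}$. Extend it to the whole sphere with the same constant, by McShane's formula, and run $T_0$ queries with these extended means. This run agrees with the simulation until the level changes.

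If at most $T_0$ queries are answered at level $j$, then $u_j$ lies in one of the sets $\{\|P_Eu_j\|>\nu\}$ given by the first $T_0+1$ queries of this run. Their union has measure at most $4(T_0+1)e^{-n\nu^2/8}\le e^{-n\nu^2/16}$. By Lemma~\ref{lem:info}, this event has conditional probability at most
\[
\frac{16\ln2}{n\nu^2}+\mathcal O\left(\frac{T_0\epsilon^2}{nG^2\rho^2}\right)\le\frac18 .
\]

Suppose that $T<m(T_0+1)/2$. To pass level $m$ by the time of its output, the algorithm must leave more than $m/2$ levels after at most $T_0$ answers each. By Markov's inequality, this has probability at most $1/4$. The success probability is then at most $0.27$, a contradiction. Hence $T=\Omega(mnG^2\rho^2/\epsilon^2)$. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem:info}}
The log-Sobolev inequality on the unit sphere of $\R^d$~\cite{mueller} states that a probability density $p$ with respect to the uniform measure satisfies
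\[
\int p\ln p\le\frac1{2(d-1)}\int p\,\|\nabla\ln p\|^2 .
\]
Apply it to the posterior density of $u$, given the observations and the procedure's randomness, and take expectations. The left side becomes the mutual information $I$ between $u$ and these data.

At the true $u$, we have $\nabla\ln p=\varsigma^{-1}\sum_tZ_t\nabla\psi_t(u)$, where the gradients exist almost surely. The summands are martingale differences, so $I\le\sum_t\E[a_t^2]/(2(d-1)\varsigma^2)$. If $u$ were independent of the data, the event $u\in\mathcal E$ would have probability at most $e^{-k}$. The data-processing inequality therefore gives $I\ge k\Pr(u\in\mathcal E)-\ln2$. \qed

\section{Proof of Lemma~\ref{lem:chain}}
The gradient $\nabla\phi_j(x)$ is the projection of $x$ onto $\mathcal K_j$. Using a multiplier for the ball constraint, we can write it as
\begin{equation}\label{eq:proj}
\nabla\phi_j(x)=\mathcal T(tx),\qquad\mathcal T(x)=x-\sum_{i\le j}\big(\ip{u_i}{x}-\nu/m\big)_+u_i .
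\end{equation}
Here $t\in(0,1]$ and $\|\mathcal T(tx)\|\le1$, with equality if $t<1$. The maximizer $\pi$ in $h_j$ is the projection onto the simplex of $2m$ times the vector of affine pieces. The maximizer $\omega$ in $\Phi_j$ is $h_j-\phi_j$ clipped to $[0,1]$.

Testing $g=\Pi_jx/\|\Pi_jx\|$, $g=(\nu/m)x/\|x\|$ and $g=-u_i$ gives
\begin{equation}\label{eq:philow}
\phi_j(x)+\tfrac12\ge\max\Big\{\|\Pi_jx\|,\ \frac\nu m\|x\|,\ \max_{i\le j}\ip{-u_i}{x}\Big\}.
\end{equation}
In particular $h_j\le6+\nu(\phi_j+1/2)$. Since $\nu\le1/20$, it follows that $\omega=0$ and $\Phi_j=\phi_j$ wherever $\phi_j\ge6.4$. It also follows from~\eqref{eq:philow} that
\begin{equation}\label{eq:seven}
\phi_j(x)<6.4\ \text{ and }\ |\ip{u_j}{x}|\le\nu\|\Pi_{j-1}x\|\quad\Longrightarrow\quad\|\Pi_{j-1}x\|\le7 .
\end{equation}

(a) At $x=(3/\nu)\sum_iu_i$, both $\phi_m$ and $h_m$ are at most $3$, and hence so is $\Phi_m$. The other claims follow from $\Phi_m\ge\phi_m$ and~\eqref{eq:philow}.

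(b) By~\eqref{eq:proj}, $\Pi_j\nabla\phi_j(x)=t\Pi_jx$, and this vector has norm at most $1$. The hypothesis then gives $\nabla\phi_j(x)\in\mathcal K_m$, so $\phi_m(x)=\phi_j(x)$. If this value is at least $6.4$, we are done.

Otherwise~\eqref{eq:seven} gives $|\ip{u_i}{x}|\le7\nu$ for all $i\ge j$. Each affine piece with $i>j$ is then below the $j$-th by at least $1/m-14\nu^2\ge1/(2m)$, so it receives weight zero. Thus $h_m(x)=h_j(x)\ge5-7\nu^2-1/8>4.5$, and $\Phi_m(x)=\Phi_j(x)\ge h_j(x)-1/2>4$.

(c) Let $u,\tilde u$ be two admissible values of $u_j$, and let $b=\|u-\tilde u\|$. We mark the quantities belonging to $\tilde u$ with a tilde. The segment between the two query points lies in $W=E+\operatorname{span}\{u_1,\dots,u_{j-1}\}$. So it suffices to prove
\[
|\ip{\nabla\Phi_j(x)-\nabla\tilde\Phi_j(x)}{w}|\le41\nu b\qquad\text{for all }x\in W\text{ and all unit }w\in W .
\]
Put $z=\Pi_{j-1}x$. Then $|\ip uz|\le\nu\|z\|$ and $|\ip uw|\le\nu$, and the same holds for $\tilde u$.

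We first treat $\phi_j$. If $z=0$, its value and gradient do not depend on $u_j$. Otherwise, assume by symmetry that $t\le\tilde t$ in~\eqref{eq:proj}. For $\tau>0$, consider
\[
L(\tau)=\|\mathcal T(\tau x)\|^2=\sum_{i\le j}\min\{\tau\ip{u_i}{x},\nu/m\}^2+\tau^2\big(\|z\|^2-\ip uz^2\big).
\]
Both $L(\tau)-\frac34\tau^2\|z\|^2$ and $\tilde L(\tau)-\frac34\tau^2\|z\|^2$ are nonnegative and nondecreasing. In particular $t\|z\|\le2/\sqrt3$. The derivative of $a\mapsto\min\{a,\nu/m\}^2-a^2$ is at most $2|a|$ in absolute value, so $|L(\tau)-\tilde L(\tau)|\le2\nu b\tau^2\|z\|^2$.

If $t<\tilde t$, then $L(t)=1\ge\tilde L(\tilde t)$, which gives $\frac34(\tilde t^2-t^2)\le2\nu bt^2$. In all cases, therefore, $\tilde t/t-1\le\frac43\nu b$. Comparing coordinates in an orthonormal basis containing $u_1,\dots,u_{j-1},\tilde u$, we obtain
\[
\|\tilde{\mathcal T}(\tilde tx)-\tilde{\mathcal T}(tx)\|\le(\tilde t/t-1)\|\tilde{\mathcal T}(tx)\|\le\tfrac43\nu b .
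\]
The formula for $\mathcal T$ also gives $|\ip{\mathcal T(tx)-\tilde{\mathcal T}(tx)}{w}|\le2\nu bt\|z\|$. Together,
\begin{equation}\label{eq:phisens}
|\ip{\nabla\phi_j(x)-\nabla\tilde\phi_j(x)}{w}|\le4\nu b .
\end{equation}
Integrating from $x-z$ to $x$ yields $|\phi_j(x)-\tilde\phi_j(x)|\le4\nu b\|z\|$.

If $\|z\|>7$, then $\omega=\tilde\omega=0$ by~\eqref{eq:seven}, and~\eqref{eq:phisens} suffices. Otherwise, the $j$-th affine piece changes by at most $7\nu b$. Consequently
\[
|h_j-\tilde h_j|\le7\nu b,\quad\|\pi-\tilde\pi\|\le1.4b,\quad\|\nabla h_j-\nabla\tilde h_j\|\le2.4\nu b,\quad|\omega-\tilde\omega|\le35\nu b .
\]
Finally, $\nabla\Phi_j=(1-\omega)\nabla\phi_j+\omega\nabla h_j$ and $\|\nabla h_j-\nabla\phi_j\|\le1.05$. The total change is at most $(4+35\cdot1.05)\nu b\le41\nu b$. \qed

\end{document}
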